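# Sharp Limits of Catastrophic Overfitting for Unconstrained Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) with Projected Gradient Descent (PGD) can end in Catastrophic Overfitting (CO): the model withstands the training attack but is not robust. Recent work constructs CO solutions of vanishing loss on well separated datasets, for any number of steps $S$. We determine how far this extends without separation, by studying the optimum of the PGD objective over all smooth classifiers on $\mathbb R^d$. The optimum equals the *smallest* conditional entropy of the label that admissible sign steps can produce. If the projection is never active, the loss can be driven to zero on every distribution exactly when there are at most $(2S+1)^d$ classes. In that case, label noise at every input forces CO at every budget $\epsilon>0$. With uniform initialization in the whole ball and steps between $\epsilon/S$ and $2\epsilon/S$, the optimal PGD error is $\Theta(S^{-d})$ for each fixed distribution in which two classes have densities bounded below on a cube of side $8\epsilon$. For this attack with small $\epsilon$, on two one-dimensional clusters with labels flipped at rate $\kappa$, it is $\Theta(\min\{\kappa,\sqrt\kappa/S\})$. Robust classifiers therefore stop being near-optimal when the attack is given *more* steps.

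## 1 Introduction

Adversarial Training (AT) protects a classifier by fitting it to perturbed inputs (Goodfellow et al., 2015; Madry et al., 2018). In practice, the perturbations come from $S$ signed steps of Projected Gradient Descent (PGD). A classifier may learn to defeat these steps without becoming robust, a failure called Catastrophic Overfitting (CO) (Wong et al., 2020).

The paper *A Mechanistic View of Catastrophic Overfitting*, henceforth MVCO, shows that neither more steps nor random initialization removes CO solutions. Its Theorem 5.3 and Corollary 5.4 give a non-robust classifier of arbitrarily small PGD loss on every finite dataset whose points are $2\epsilon$ apart. The construction memorizes one label per ball, so it needs the separation. Moreover, when the balls are disjoint, robust classifiers also reach arbitrarily small loss, and CO only ties with them. This raises a first question:

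> **Q1:** *On which distributions can the PGD loss be driven to zero, and when does this force CO?*

An existence result also leaves open whether the usual remedies achieve anything at all. To settle this, we need lower bounds:

> **Q2:** *What do the steps and the random initialization of PGD guarantee against every classifier?*

We address both questions for classifiers of unconstrained complexity, as in Theorem 5.3 of MVCO. Such a classifier can steer its own attack, so the min-max problem becomes a min-min problem.

For **Q1**, suppose that the projection is never active, and let $K=(2S+1)^d$. The optimal PGD error is at least the Bayes top-$K$ error and converges to it as $\epsilon\to0$. With at most $K$ classes it is zero for every $\epsilon$. If, in addition, labels are noisy at every input, all sequences minimizing the PGD loss lose all their robustness.

For **Q2**, we prove that initialization in the whole ball, combined with projection, makes every classifier err with probability $\Omega(S^{-d})$ on overlapping classes, for the usual steps of order $\epsilon/S$. We match this rate with a construction. The guarantee thus weakens as $S$ grows.

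Sec. 2 introduces the setting and earlier work, and Sec. 3 gives the min-min identity. Secs. 4 and 5 treat inactive and active projection. Sec. 6 exhibits a transition in the number of steps. The proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $|B|$ for the Lebesgue measure of $B$. Logarithms are natural, $H$ is the entropy and $h_2$ is the binary entropy. Sets and maps are Borel, and cubes are axis-parallel. The constants $c>0$ are absolute, the constants $c_d>0$ depend only on $d$, and both may change between lines.

## 2 Background

Sec. 2.1 defines the training objective and Sec. 2.2 defines CO. Sec. 2.3 reviews related results and credits the techniques that we borrow.

### 2.1 Adversarial training

Let $(X,Y)$ take values in $\mathbb R^d\times[o]$, with $o\ge2$ and $X$ bounded. Finite datasets are a special case. A classifier is a smooth map $f:\mathbb R^d\to\mathbb R^o$. Its probabilities are $p=\operatorname{softmax}(f)$, its losses are $\ell_y=-\log p_y$, and its prediction $\hat y$ is the first index maximizing $f$.

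Fix a budget $\epsilon>0$, an initialization radius $\sigma\in[0,\epsilon]$, a step length $\alpha\in(0,2\epsilon]$ and a number of steps $S\ge1$. Draw $\delta_0$ uniformly from $[-\sigma,\sigma]^d$, independently of $(X,Y)$. PGD computes

$$
Z_0=X+\delta_0,\qquad Z_s=\Pi_X\big(Z_{s-1}+\alpha\operatorname{sign}\nabla\ell_Y(Z_{s-1})\big),\quad s\in[S]. \tag{1}
$$

Here $\operatorname{sign}(0)=0$, and $\Pi_X$ clips coordinate $j$ at the *walls* $X_j\pm\epsilon$. This is the attack in Algorithm 1 of MVCO, whose theorems use $\alpha=\epsilon/S$ or $2\epsilon/S$. The PGD loss and the PGD error are

$$
\mathcal L(f)=\mathbb E\,\ell_Y(Z_S),\qquad \operatorname{Err}(f)=\mathbb P(\hat y(Z_S)\ne Y).
$$

We denote their infima over all classifiers by $\mathcal L^\star$ and $\operatorname{Err}^\star$.

### 2.2 Catastrophic Overfitting

The robust accuracy is

$$
\operatorname{Rob}(f)=\mathbb P\big(\hat y(X+\delta)=Y\text{ for all }\|\delta\|_\infty\le\epsilon\big).
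$$

As in MVCO, CO means that $\operatorname{Err}(f)$ and $\operatorname{Rob}(f)$ are both small. The following condition ties the two together.

**Definition 2.1** (Noisy labels). Let $\kappa>0$. A distribution is *$\kappa$-noisy* if $\max_y\mathbb P(Y=y\mid X)\le1-\kappa$ almost surely.

Noise is compatible with robustness. For distant clusters with randomly flipped labels, the Bayes accuracy is attained robustly.

### 2.3 Current explanations and related techniques

**Label information in the attack:** Kurakin et al. (2017) observed that single-step perturbations can leak the label. Tramèr et al. (2018) described a degenerate minimum of single-step training at which the model weakens its own attack; see also Athalye et al. (2018). He et al. (2023) measured single-step accuracies of about 90% on *random* labels after CO, and also observed CO in multi-step training. Zhao et al. (2026) relate CO to backdoor triggers. The leaking mechanism comes from these works. Our contribution is to quantify its limits.

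**Optimal values:** The closest theorem concerns exact AT with two classes. For the cross-entropy, Frank & Niles-Weed (2024) show that the optimal worst-case loss over Borel classifiers is the *largest* value of $H(Y\mid X')$ over perturbed inputs with $\|X'-X\|_\infty\le\epsilon$. Thm 3.1 is the counterpart for PGD.

**Techniques:** Prescribing a gradient outside a set of small measure is an idea of Alberti (1991), of which we need only an elementary case. Our constructions adapt quantization index modulation (Chen & Wornell, 2001). It exploits the fact that noise known to a sender need not impede communication (Costa, 1983). Our treatment of clipped coordinates is modeled on coding for memories with stuck cells (Kuznetsov & Tsybakov, 1974). Lemma A.3 uses the standard decomposition of a grid into chains.

## 3 Catastrophic Overfitting as a cooperative game

PGD sees a classifier only through the signs of its gradients. We first identify the signs that can occur.

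A *sign field* is a family of maps $v_y:\mathbb R^d\to\{-1,0,1\}^d$, $y\in[o]$. It is *balanced* if, for every $z$ and $j$, the numbers $v_{1,j}(z),\dots,v_{o,j}(z)$ either all vanish or include both $+1$ and $-1$. It is *strict* if no entry ever vanishes. Let $Z_s^v$ be the iterates of Eq. (1) with $v_Y$ in place of $\operatorname{sign}\nabla\ell_Y$.

**Theorem 3.1** (Optimal value of PGD AT). *For every distribution and all attack parameters,*

$$
\mathcal L^\star=\inf_vH(Y\mid Z_S^v),\qquad \operatorname{Err}^\star=\inf_{v,g}\mathbb P\big(g(Z_S^v)\ne Y\big),
$$

*where $v$ ranges over balanced fields and $g$ over decoders $\mathbb R^d\to[o]$. Moreover,*

$$
(\log2)\operatorname{Err}^\star\le\mathcal L^\star\le h_2(\operatorname{Err}^\star)+\operatorname{Err}^\star\log(o-1). \tag{2}
$$

*The values given by a strict balanced field are approached by tanh networks with one hidden layer and unbounded width.*

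The exact adversary hides as much information about the label as it can. At the optimum of the PGD objective, the attack reveals as much as it can.

For an example, take $d=1$ and $o=2$, and ignore the projection. Cut the line into cells of length $\alpha$, numbered modulo $4$. Let label $1$ move in the directions $+,-,-,+$ on cells $0,1,2,3$, and let label $2$ do the opposite. From the first step onward, label $1$ lies in cells $\{0,1\}$ and label $2$ in cells $\{2,3\}$, wherever they started. The last iterate determines the label, even if $X$ says nothing about it.

A robust classifier cannot use this information.

**Proposition 3.2** (Beating the noise forces CO). *On a $\kappa$-noisy distribution, every classifier satisfies*

$$
\operatorname{Rob}(f)\le\frac{\operatorname{Err}(f)}{\kappa}\le\frac{\mathcal L(f)}{\kappa\log2}.
$$

*Remark 3.3* (Nonsmooth networks). Backpropagation through the softmax gives a balanced field under any fixed convention for derivatives at kinks. All our lower bounds therefore also hold for ReLU networks.

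## 4 CO without separation

In this section we assume that $\sigma+S\alpha\le\epsilon$, so the projection is never active. This covers the choice $\sigma=0$, $\alpha=\epsilon/S$ in the experiments of MVCO. Define the Bayes top-$K$ error by

$$
T_K=1-\mathbb E\max_{\Lambda\subseteq[o],\ \#\Lambda\le K}\mathbb P(Y\in\Lambda\mid X).
$$

**Theorem 4.1** (The optimal PGD error is a top-$K$ error). *Let $\sigma+S\alpha\le\epsilon$ and $K=(2S+1)^d$. For every distribution:*

1. *$\operatorname{Err}^\star\ge T_K$.*
2. *Equality holds if $o\le K$, or if $Y$ is independent of $X$.*
3. *For fixed $S$, $\operatorname{Err}^\star\to T_K$ as $\epsilon\to0$.*

*If the infimum in Thm 3.1 is restricted to strict balanced fields, the same statements hold with $K=(S+1)^d$.*

**Corollary 4.2** (Exact range of the zero-loss phenomenon). *Let $\sigma+S\alpha\le\epsilon$. Then $\mathcal L^\star=0$ for every distribution if and only if $o\le(2S+1)^d$.*

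**Corollary 4.3** (CO is forced at every budget). *Let $\sigma+S\alpha\le\epsilon$ and $o\le(2S+1)^d$, and let the distribution be $\kappa$-noisy. Every sequence with $\mathcal L(f_n)\to\mathcal L^\star$ satisfies $\operatorname{Err}(f_n)\to0$ and $\operatorname{Rob}(f_n)\to0$. If $o\le(S+1)^d$, this also holds for minimizing sequences among one-hidden-layer tanh networks.*

This answers **Q1** for inactive projection. In the bounded toy model of MVCO, non-robust solutions become optimal above a positive critical budget. Under the assumptions of Cor. 4.3, the critical budget is zero.

The initialization radius does not enter $K$. The proof of parts 1 and 2 also applies, with arbitrarily large $\sigma$, to attacks that omit the projection, such as that of de Jorge et al. (2022).

## 5 The influence of noise and projection

We now take $\sigma=\epsilon$, as in Theorem 5.3 of MVCO. The attack can start beside a wall, whose position the classifier may not know. *Can this stop the label from leaking?*

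### 5.1 Leaking through the walls

**Theorem 5.1** (Upper bounds ($\sigma=\epsilon$)). *For every distribution, strict balanced fields give the following bounds.*

1. *If $b=\lceil\log_2o\rceil\le d$, then $\operatorname{Err}^\star\le b\,(3/4)^{\lfloor d/b\rfloor/2}$ for every $S$ and every $\alpha\le2\epsilon$.*
2. *If $\alpha\le2\epsilon/S$, then $\operatorname{Err}^\star\le2\big(4(o-1)/S\big)^d$.*

For $d=3072$ and $o=10$, the first bound is below $10^{-47}$, already with one step. For the second, we write the label into the sum of all coordinates. Coordinates that are free to move then make up for those stopped by a wall.

### 5.2 A lower bound for any classifier

**Theorem 5.2** (Lower bound ($\sigma=\epsilon$)). *Let $Q$ be a cube of side at least $8\epsilon$ and let $\rho>0$. Suppose that two distinct labels $y$ each satisfy $\mathbb P(X\in B,Y=y)\ge\rho|B|$ for all $B\subseteq Q$. Then, for every $S$,*

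$$
\operatorname{Err}^\star\ge c_d\,\rho\,|Q|\,(\alpha/\epsilon)^d .
$$

No regularity of the sign field is needed. There are only $3^d$ directions, so many nearby points share one. The first step can then be clipped to a point whose direction also leads out of the ball, and the attack stays there. We show that, for each of the two labels, these resting points are spread over most of the overlap.

**Corollary 5.3** (Sharp rate in the number of steps). *Fix $\epsilon$ and a distribution as in Thm 5.2. Let $\sigma=\epsilon$ and $\epsilon/S\le\alpha\le2\epsilon/S$. As $S\to\infty$,*

$$
\operatorname{Err}^\star=\Theta(S^{-d}),\qquad \Omega(S^{-d})\le\mathcal L^\star\le O(S^{-d}\log S).
$$

This answers **Q2**. For $\sigma=\epsilon$, the zero-loss conclusion of MVCO cannot be extended to overlapping class densities. The error that remains has order exactly $S^{-d}$.

## 6 A transition in the number of steps

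When label noise is rare, the errors caused by the walls can outweigh the gain from leaking. More steps shift this balance.

Let $X$ be uniform on $[1,2]^d\cup[-2,-1]^d$. Let $Y\in[2]$ indicate the cluster, flipped independently with probability $\kappa\in(0,1/2]$. Assume that

$$
\sigma=\epsilon\le\frac1{24d},\qquad \frac\epsilon S\le\alpha\le\frac{2\epsilon}S .
$$

The linear classifier given by the sign of $\sum_jz_j$ has PGD error $\kappa$. Its robust accuracy is $1-\kappa$, the best possible.

**Theorem 6.1** (Optimal error in the two-cluster model). *In this model:*

1. *For every $d$, $\ c_d\min\{\kappa,S^{-d(d+3)}\}\le\operatorname{Err}^\star\le\min\{\kappa,2(4/S)^d\}$.*
2. *For $d=1$, $\ c\min\{\kappa,\sqrt\kappa/S\}\le\operatorname{Err}^\star\le3\min\{\kappa,\sqrt\kappa/S\}$.*

**Corollary 6.2** (More steps induce CO). *Consider this model with $d=1$. If $S\le\kappa^{-1/2}$, the PGD error of the robust linear classifier is within an absolute factor of the optimum. For every $S$ and $A\ge1$, any classifier with $\operatorname{Err}(f)\le A\operatorname{Err}^\star$ has*

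$$
\operatorname{Rob}(f)\le\frac{3A}{S\sqrt\kappa}.
$$

The crossover occurs at $S\asymp\kappa^{-1/2}$, independently of the budget, and CO lies on the side with more steps. Part 1 places the crossover between two powers of $1/\kappa$ in every fixed dimension. MVCO concludes that extra steps help only when model complexity is controlled. Cor. 6.2 shows that, without such control, they can do harm.

## 7 Conclusions

For unconstrained classifiers, the PGD objective measures how well the attack can transmit the label. Without active projection, it can transmit exactly $(2S+1)^d$ labels. With initialization in the whole ball and the usual step lengths, transmission on overlapping classes fails with probability of order $S^{-d}$. Both limits become more favorable to CO as $S$ grows.

**Limitations and future work:** Our results concern optimal values and do not describe training dynamics. The distinction matters: Pan (2026) reports runs in which CO does not improve the training loss. Our classifiers can be very steep, so the results are compatible with the benefits of more steps under regularization. A finite sample of distinct inputs is not $\kappa$-noisy, and the forced CO and the $S^{-d}$ lower bound should be read as statements about the population objective. Below the crossover, we prove only that a robust classifier is near-optimal in PGD error. The sharp crossover for $d\ge2$ and the best dependence of $c_d$ on $d$ remain open.

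## Contents of the appendix

Secs. A.1 to A.4 prove the results of Secs. 3 to 6, in order.

## A Proofs

### A.1 The optimal value

**Lemma A.1** (Realizing a sign field). *Let $v$ be balanced. Let $q$ map $\mathbb R^d$ to a finite set of probability vectors with positive entries. There are classifiers $f_n$ with $\mathcal L(f_n)\to\mathbb E[-\log q_Y(Z_S^v)]$. If $q$ always has a unique largest entry, then also $\operatorname{Err}(f_n)\to\mathbb P(\arg\max q(Z_S^v)\ne Y)$. If $v$ is strict, the $f_n$ can be one-hidden-layer tanh networks.*

*Proof.* Fix $\tau>0$, and let $\nu$ be the sum of the laws of $Z_0^v,\dots,Z_S^v$. The pair $(v,q)$ takes finitely many values $(v^a,q^a)$. By inner regularity, its level sets contain compact sets $C_a$ with $\nu(\mathbb R^d\setminus\bigcup_aC_a)\le\tau$. These sets are disjoint. We can thus choose smooth functions $0\le\chi_a\le1$ with disjoint compact supports and $\chi_a=1$ near $C_a$.

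By balance, there is a matrix $A_a\in\mathbb R^{o\times d}$ with sign pattern $v^a$ whose columns each sum to zero. For $t>0$, put

$$
p(z)=\Big(1-\sum_a\chi_a(z)\Big)\frac{\mathbf 1}{o}+\sum_a\chi_a(z)\,(q^a-tA_az).
$$

The entries sum to one. For small $t$, they are all at least $q_{\min}/2$, where $q_{\min}$ is the smallest entry of any $q^a$. Let $f=\log p$. On $C_a$ we have $\partial_j\ell_y=t(A_a)_{yj}/p_y$, which has sign $v^a_{y,j}$.

With probability at least $1-\tau$, all the iterates $Z_s^v$ lie in $\bigcup_aC_a$. On this event, induction gives $Z_s=Z_s^v$ for all $s$, and $p(Z_S)\to q(Z_S^v)$ uniformly as $t\to0$. Off this event, the loss is at most $\log(2/q_{\min})$. Taking $t\to0$ and then $\tau\to0$ proves the first two claims.

If $v$ is strict, every $\partial_j\ell_y$ is bounded away from zero on $\bigcup_aC_a$. The argument then survives a small $C^1$ perturbation of $f$ on a compact set containing the $C_a$ and all possible iterates. One-hidden-layer networks with a smooth non-polynomial activation approximate any $C^1$ function and its first derivatives uniformly on compact sets (Pinkus, 1999, Theorem 4.1). This proves the last claim. $\square$

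*Proof of Thm 3.1.* If $J$ is the Jacobian of $f$, then $\nabla\ell_y=J^\top(p-e_y)$, so $\sum_yp_y\nabla\ell_y=0$. Since every $p_y$ is positive, the signs form a balanced field. This uses no property of $J$, which justifies Remark 3.3. Cross-entropy is at least conditional entropy, and $\hat y$ is a decoder. This gives "$\ge$" in both identities.

Conversely, fix a balanced $v$ and let $\pi_y(z)=\mathbb P(Y=y\mid Z_S^v=z)$. For an integer $N$, take $q_y$ proportional to $\lfloor N\pi_y\rfloor+1$. Then $q_y\ge N\pi_y/(N+o)$, and Lemma A.1 gives

$$
\mathcal L^\star\le H(Y\mid Z_S^v)+\log(1+o/N).
$$

Let $N\to\infty$. For the error of a decoder $g$, apply Lemma A.1 with $q=\frac12e_g+\frac1{2o}\mathbf 1$. The lemma also gives the claim about networks.

Finally, a misclassified point has $p_Y\le1/2$, so $\mathcal L(f)\ge(\log2)\operatorname{Err}(f)$. The upper bound in Eq. (2) is Fano's inequality, applied along a minimizing sequence of pairs $(v,g)$. $\square$

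*Proof of Prop. 3.2.* Let $U$ be the set of inputs on whose $\epsilon$-ball $\hat y$ is constant. Then $\operatorname{Rob}(f)\le\mathbb P(X\in U)$. If $X\in U$, then $\hat y(Z_S)=\hat y(X)$, which differs from $Y$ with conditional probability at least $\kappa$. Hence $\operatorname{Err}(f)\ge\kappa\,\mathbb P(X\in U)$. The second inequality was shown above. $\square$

### A.2 Inactive projection

*Proof of Thm 4.1.* Set $\omega=1$ for general fields and $\omega=2$ for strict fields. Let $N=2S/\omega+1$, so that $K=N^d$. We proceed in three steps.

**i) Lower bound.** Each coordinate of $(Z_S^v-Z_0)/\alpha$ is an integer in $[-S,S]$. If $v$ is strict, it has the parity of $S$. Thus $Z_0$ determines a set of $K$ possible endpoints, and hence a list of at most $K$ possible predictions. The prediction is correct only if $Y$ is in this list. Since $\delta_0$ is independent of $(X,Y)$, conditioning on $(X,\delta_0)$ proves part 1.

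**ii) Any fixed list of $\min\{o,K\}$ labels can be decoded without error.** Give the listed labels distinct words $t_y\in\{0,\dots,N-1\}^d$. Let $r_{y,j}(z)\in\{-S,\dots,S+\omega-1\}$ be the representative of

$$
\lfloor z_j/\alpha\rfloor-\omega\,t_{y,j}\pmod{\omega N}.
$$

Set $v_{y,j}=+1$ if $r_{y,j}<0$, $\ v_{y,j}=\omega-1$ if $r_{y,j}=0$, and $v_{y,j}=-1$ if $r_{y,j}>0$. Within $S$ steps, $r_{y,j}$ enters $\{0,\dots,\omega-1\}$, and it stays there. The last iterate therefore determines $t_y$. Unlisted labels move by $+1$ in every coordinate.

It remains to ensure balance. Each of the signs $+1$ and $-1$ is assigned on an arc of $S+\omega-1$ consecutive residues. If the list has at least three labels, include the constant words with entries $0$, $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$; the last two may coincide. The cyclic gaps between their residues are at most $\omega\lfloor N/2\rfloor\le S+\omega-1$, so both arcs contain one of them. If the list has two labels, use the strict construction for $S=1$ with the two constant words. It works for every $S$, since its target cells are invariant.

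Under either assumption of part 2, one fixed list attains $T_K$. This proves part 2.

**iii) Lists that depend on the input.** Choose an optimal list $\Lambda(x)$ of size $\min\{o,K\}$ for each $x$. The finitely many level sets of $\Lambda$ contain compact sets of total $X$-probability at least $1-\tau$. For small $\epsilon$, their closed $\epsilon$-neighborhoods in the sup norm are disjoint. On each neighborhood, use the field and decoder of step ii) for the corresponding list. Elsewhere, use those of any one list. The error is at most $T_K+\tau$, which proves part 3. $\square$

*Proof of Cors. 4.2 and 4.3.* If $o\le K$, then $T_K=0$, and Eq. (2) gives $\mathcal L^\star=0$. If $o>K$, uniform labels independent of $X$ give $\operatorname{Err}^\star=1-K/o>0$, so $\mathcal L^\star>0$. Cor. 4.3 follows from Prop. 3.2. For $o\le(S+1)^d$, a strict field has $H(Y\mid Z_S^v)=0$, so the infimum over tanh networks is also zero. $\square$

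### A.3 Active projection

We first describe how to send a symbol $t\in\{0,\dots,n-1\}$, with $n\ge2$, through a nonempty set of coordinates $J$. Put $h=\alpha\,\#J$ and fix a shift $\xi\in\mathbb R$. Let $r_t(z)\in[-nh,nh)$ be the representative of

$$
\xi+\sum_{j\in J}z_j-2ht\pmod{2nh}.
$$

The *steering rule* moves all coordinates in $J$ in direction $+1$ if $r_t<0$, and in direction $-1$ otherwise. The decoder returns the unique symbol $t$ with $r_t\in[-h,h)$. The $n$ values $r_t(z)$ are spaced $2h$ apart, so both $[-nh,0)$ and $[0,nh)$ contain one. The rule is therefore strict, and it is balanced whenever every symbol is used by some label.

**Lemma A.2** (Failure of steering). *Let $s$ be the initial direction and let $R_j=\epsilon-s\delta_{0,j}$ be the distance to the wall ahead. If symbol $t$ is decoded incorrectly, then*

$$
\sum_{j\in J}\min\{S\alpha,R_j\}\le|r_t(Z_0)|-h\le(n-1)h .
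$$

*Proof.* Each projected step moves $r_t$ in the chosen direction by an amount in $[0,h]$. The window $[-h,h)$ is thus invariant and cannot be jumped over. On failure it is never reached, so all steps have direction $s$. The left-hand side is then the total displacement of $r_t$, which cannot exceed the initial distance to the window. $\square$

*Proof of Thm 5.1.* For part 1, write $Y-1$ with $b$ bits. Each bit takes both values on the label set. Send each bit through $k=\lfloor d/b\rfloor$ separate single coordinates, with $n=2$, and decode it by majority. Leftover coordinates send the first bit and are ignored.

Draw the shifts independently and uniformly from $[0,4\alpha)$. Given $(X,Y)$, the initial residues $r$ of the coordinates are then independent, uniform on $[-2\alpha,2\alpha)$, and independent of $\delta_0$. Almost surely $|r|-\alpha<S\alpha$. By Lemma A.2, coordinate $j$ can fail only if $R_j\le|r|-\alpha$. These events are independent, and each has probability

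$$
\frac{\mathbb E(|r|-\alpha)_+}{2\epsilon}=\frac{\alpha}{8\epsilon}\le\frac14 .
$$

By Chernoff's bound, at least half of $k$ such events occur with probability at most $(3/4)^{k/2}$. Sum over the bits, and fix shifts that do at least as well as the average.

For part 2, send $Y-1$ with $J=[d]$ and $n=o$. For either fixed direction, the $R_j$ are independent and uniform on $[0,2\epsilon]$. Put $\lambda=1/((o-1)\alpha)$. Lemma A.2, a union bound over the two directions and Markov's inequality bound the error by

$$
2\Big(e\,\mathbb Ee^{-\lambda\min\{S\alpha,R_1\}}\Big)^d\le2\Big(e\cdot e^{-S/(o-1)}+\frac{e(o-1)\alpha}{2\epsilon}\Big)^d\le2\Big(\frac{(1+e)(o-1)}S\Big)^d .
$$

The last step uses $e^{1-x}\le1/x$ and $\alpha\le2\epsilon/S$. Since $1+e<4$, we are done. $\square$

**Lemma A.3** (PGD cannot avoid a set). *Let $\sigma=\epsilon$. Let $V$ be a finite union of disjoint half-open cubes of side $\alpha$, called cells. Suppose that $\mathbb P(X\in\cdot\,,Y=y)$ is at least $\rho$ times Lebesgue measure on the sup-norm $\epsilon$-neighborhood of $V$. For every sign field $v$, every $S$, and every $B\subseteq V$ with $|B|=\gamma|V|>0$,*

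$$
\mathbb P(Y=y,\ Z_S^v\in B)\ge c_d\,\rho\,|V|\,\gamma^{d+2}(\alpha/\epsilon)^d .
$$

*Proof.* For $w\in V$, let $s=v_y(w)$, let $J$ be the support of $s$, and let $k=\#J$. Define the *predecessors* of $w$ to be the points $z$ of its cell such that

$$
v_y(z)=s,\qquad z_j=w_j\ \ (j\notin J),\qquad s_j(w_j-z_j)>0\ \ (j\in J).
$$

Let $\mu(w)$ be their $k$-dimensional volume divided by $\alpha^k$, with $\mu(w)=1$ if $k=0$.

**i) Predecessors get stuck.** Fix $s$. Define $W_j=X_j+s_j\epsilon$ for $j\in J$, and $W_j=Z_{0,j}$ otherwise. Consider the event that $Y=y$, $W\in B$, $v_y(W)=s$, and $Z_0$ is a predecessor of $W$. On this event, the first step is clipped exactly to $W$, since $|W_j-Z_{0,j}|<\alpha$. Every later step stays at $W$. The events for different $s$ are disjoint, because $s=v_y(Z_0)$.

On $\{Y=y\}$, the law of $(X,Z_0)$ dominates the density $\rho(2\epsilon)^{-d}$ at pairs $(x,z)$ with $x$ within $\epsilon$ of $V$ and $\|z-x\|_\infty\le\epsilon$. The change of variables to $(W,(Z_0)_J,X_{J^c})$ preserves volume. Given $W=w$, every predecessor is an allowed value of $Z_0$, since $\alpha\le2\epsilon$. Every $X_{J^c}$ within $\epsilon$ of $w_{J^c}$ is allowed as well. Integrating out these variables leaves the density

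$$
\rho(2\epsilon)^{-d}\cdot(2\epsilon)^{d-k}\cdot\alpha^k\mu(w)\ge\rho\Big(\frac{\alpha}{2\epsilon}\Big)^d\mu(w).
$$

Summing over $s$ gives

$$
\mathbb P(Y=y,\ Z_S^v\in B)\ge\rho\Big(\frac{\alpha}{2\epsilon}\Big)^d\int_B\mu(w)\,dw. \tag{3}
$$

**ii) Most points have many predecessors.** Let $M$ be a positive integer. Fix a cell, a direction $s\ne0$, and the coordinates outside $J$. Rescale and reflect this slice to $[0,1]^k$, so that $s$ becomes $(1,\dots,1)$. Let $G$ be the part of the slice where $v_y=s$.

Cut the slice into $M^k$ equal subcubes. They form at most $kM^{k-1}$ chains in direction $(1,\dots,1)$. Call a subcube *heavy* if $G$ fills at least a fraction $1/M$ of it. A point of $G$ that comes after the first heavy subcube of its chain has $\mu\ge M^{-k-1}\ge M^{-d-1}$. The first heavy subcubes have total volume at most $k/M$. The part of $G$ in non-heavy subcubes has volume at most $1/M$. Integrating over slices and summing over directions and cells, we obtain

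$$
\big|\{w\in V:\mu(w)<M^{-d-1}\}\big|\le\frac{3^d(d+1)}M\,|V| .
$$

Take $M=\lceil2\cdot3^d(d+1)/\gamma\rceil$. Then $\mu\ge M^{-d-1}\ge c_d\gamma^{d+1}$ on at least half of $B$, and Eq. (3) proves the lemma. $\square$

*Proof of Thm 5.2 and Cor. 5.3.* Remove a margin $\epsilon$ from each face of $Q$, and round the side down to a multiple of $\alpha$. The resulting cube $V$ has lost at most $4\epsilon$ in side length, so $|V|\ge2^{-d}|Q|$. For one of the two labels $y$, the set $B=V\cap\{\hat y\ne y\}$ fills at least half of $V$. Lemma A.3 gives the theorem. The corollary follows by combining it with Thm 5.1 and Eq. (2). $\square$

### A.4 The two-cluster model

Condition on the cluster $[1,2]^d$. Call its more likely label *common* and the other label *rare*, choosing arbitrarily if $\kappa=1/2$. Let $e_{\rm c}$ and $e_{\rm r}$ be the conditional PGD errors for the two labels, and let $D$ be the set where the rare label is predicted. Then

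$$
\operatorname{Err}(f)\ge\tfrac14e_{\rm c}+\tfrac\kappa2e_{\rm r}. \tag{4}
$$

*Proof of Thm 6.1, part 1.* The upper bounds come from the linear classifier and Thm 5.1.

For the lower bound, construct $V\subseteq[1,2]^d$ as in the previous proof. Its side is at least $1-4\epsilon$, so $Z_S\notin V$ has conditional probability at most $1-(1-6\epsilon)^d\le1/4$. If $e_{\rm r}\ge1/2$, Eq. (4) suffices. Otherwise, the rare label ends in $D\cap V$ with probability at least $1/4$.

A coordinate of $Z_S-X$ that was never clipped equals $\delta_{0,j}+k\alpha$ with $|k|\le S$. Any other coordinate equals $\pm(\epsilon-k\alpha)$ with $0\le k<S$. Hence $\delta_0$ determines a set of at most $(4S+1)^d$ possible perturbations. Since $X$ is uniform and independent of $\delta_0$, a union bound gives $(4S+1)^d\,|D\cap V|\ge1/4$. Lemma A.3, applied to the common label, now yields $e_{\rm c}\ge c_dS^{-d(d+2)}S^{-d}$. $\square$

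*Proof of Thm 6.1, part 2, upper bound.* We already have $\operatorname{Err}^\star\le\kappa$. Let $m=\lceil\kappa^{-1/2}\rceil\ge2$. If $m>S$, then $\kappa<\sqrt\kappa/S$ and we are done.

Otherwise, use the following field on each half-line, with the labels named according to its cluster. The rare label follows the steering rule for the symbol $0$, with $n=m$ and a shift uniform over one period. The common label moves in the opposite direction. We predict the rare label exactly when $r_0\in[-\alpha,\alpha)$. The initial residue is uniform and independent of $\delta_0$.

By Lemma A.2, the rare label fails with probability at most $m\alpha/(2\epsilon)\le m/S$. For the common label, the complement of the window is invariant, since $m\ge2$, and one unclipped step leaves the window. It therefore fails only if it starts in the window and its first step is clipped. This has probability at most $\frac1m\cdot\frac{\alpha}{2\epsilon}\le\frac1{mS}$. Some choice of shifts gives a total error of at most

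$$
\frac{\kappa m+1/m}{S}\le\frac{3\sqrt\kappa}{S}.\qquad\square
$$

*Proof of Thm 6.1, part 2, lower bound.* We show that, for every integer $1\le m\le S/4$,

$$
e_{\rm r}\ge\frac{c\,m}{S}\qquad\text{or}\qquad e_{\rm c}\ge\frac{c}{mS}. \tag{5}
$$

This suffices. For $S\ge4$, take $m=\min\{\lfloor S/4\rfloor,\lfloor\kappa^{-1/2}\rfloor\}$. Then $\kappa m\le1/m$, and Eqs. (4) and (5) give $\operatorname{Err}(f)\ge c\kappa m/S\ge c\min\{\kappa,\sqrt\kappa/S\}$. For $S\le3$, part 1 gives $\operatorname{Err}(f)\ge c\kappa$.

Note that $m\alpha\le\epsilon/2$. Let $I$ be an interval starting at $5/4$, of length between $1/4$ and $1/2$, made of half-open *blocks* of length $m\alpha$. All points used below lie in $I^+=[9/8,15/8]$. There, $Z_0$ has conditional density one. Given $Z_0=z$, the right wall is uniform on $[z,z+2\epsilon]$ and the left wall is uniform on $[z-2\epsilon,z]$.

Let $u$ be the direction of the rare label. By balance, the common label moves by $-u$. Put $\varphi(z)=z+\alpha u(z)$. Call $z$ *long* if the first $m$ steps of its $\varphi$-orbit have the same nonzero direction, and *short* otherwise. The orbit of a short point stays within $(m-1)\alpha$ of it. From time $m-1$ onward, it either rests at a zero of $u$ or alternates on a *trap* $\{a,a+\alpha\}$, where $u(a)=1$ and $u(a+\alpha)=-1$. Define the closed set

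$$
\mathcal N=\big\{a:\ |\{u\ne0\}\cap[a,a+\alpha]|\le\alpha/12\big\}.
$$

The following sets cover $I$:

- $A_1$: the points of $I\cap D$.
- $A_2$: the long points of $I\setminus D$.
- $A_3$: the short points of $I$ whose resting point or trap is not contained in $D$.
- $A_4$: the short points of $I$ with a resting point in $D$.
- $A_5$: the short points of $I$ with a trap contained in $D$ and $a\notin\mathcal N$.
- $A_6$: the short points of $I$ with a trap such that $a\in\mathcal N$.

We first show that $|A_6|\le|I|/6$. Cut $I$ into intervals $[t,t+\alpha)$, and take $z\in A_6$ in one of them. The field $u$ is nonzero on the trap of $z$ and on all points of $z+\alpha\mathbb Z$ from $z$ to the trap.

If $z\le a$, put $a^*=\min(\mathcal N\cap[t,\infty))\le a$. If $z\ge a+\alpha$, put $a^*=\max(\mathcal N\cap(-\infty,t])\ge a$. In both cases, the unique point of $z+\alpha\mathbb Z$ in $[a^*,a^*+\alpha)$ lies on the orbit of $z$, so $u\ne0$ there. Within each case, $a^*$ does not depend on $z$, and the map from $z$ to this point preserves measure. Each case thus covers at most $\alpha/12$ of $[t,t+\alpha)$, as required.

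Consequently, some $A_i$ with $i\le5$ has measure at least $|I|/6\ge1/24$. We verify Eq. (5) in each case.

**Case 1.** Lemma A.3 with $V=I$ gives $e_{\rm c}\ge c\alpha/\epsilon\ge c/S$.

**Case 2.** At least half of $A_2$ moves in one direction, say to the right. Call this part $G$. Let $z<w$ be points of $G$ in the same block. If the rare label starts at $z$ with right wall $w$, it reaches $w$ within $m$ steps and stays there. This is an error, since $w\notin D$. Summing over the blocks $B$ and applying Cauchy–Schwarz,

$$
e_{\rm r}\ge\frac1{2\epsilon}\sum_B\frac{|G\cap B|^2}{2}\ge\frac{m\alpha\,|G|^2}{4\epsilon\,|I|}\ge\frac{c\,m}S .
$$

**Case 3.** Let $F$ be the set of short $z\in I^+$ with $\varphi^S(z)\notin D$. Given $Z_0=z\in F$, we have $|\delta_0|\le\epsilon/2$ with probability $1/2$, and then no step is clipped. Hence $e_{\rm r}\ge|F|/2$. A point $z\in A_3\setminus F$ ends in a trap and satisfies $\varphi^{S+1}(z)\notin D$. Its successor $\varphi(z)$ is short, so $\varphi(z)\in F$. It follows that $A_3\subseteq F\cup(F+\alpha)\cup(F-\alpha)$, and $e_{\rm r}\ge|A_3|/6\ge c$.

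**Case 4.** The set $A_4$ is covered by $2m-1$ translates of its set of resting points, which therefore has measure at least $|A_4|/(2m)$. A common label that starts at such a point never moves and is misclassified. Thus $e_{\rm c}\ge c/m$.

**Case 5.** Likewise, the set $T$ of left ends of these traps has $|T|\ge|A_5|/(2m)$. Take $a\in T$, and start the common label at $z\in(a,a+\alpha)$. If $u(z)=-1$ and the right wall is $a+\alpha$, it moves to $a+\alpha$ and stays there. If $u(z)=1$ and the left wall is $a$, it moves to $a$ and stays there. Both endpoints lie in $D$, and the two events are disjoint by the sign of $u(z)$. Therefore

$$
e_{\rm c}\ge\frac1{2\epsilon}\int_T\big|\{u\ne0\}\cap(a,a+\alpha)\big|\,da\ge\frac{|T|\,\alpha}{24\,\epsilon}\ge\frac{c}{mS}.
$$

This proves Eq. (5). $\square$

*Proof of Cor. 6.2.* For $S\le\kappa^{-1/2}$, Thm 6.1 gives $\operatorname{Err}^\star\ge c\kappa$, while the linear classifier has error $\kappa$. The distribution is $\kappa$-noisy, so Prop. 3.2 gives $\operatorname{Rob}(f)\le A\operatorname{Err}^\star/\kappa\le3A/(S\sqrt\kappa)$. $\square$
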